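\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\title{A Sharp Threshold for the Traffic Equations of\\ Multi-Class Fluid Networks with Overflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a single-class fluid network that leaks at every node, the overflow traffic equation has a unique solution, which can be computed efficiently. We determine how much of this survives with two or more classes. Let each class have its own routing and overflow matrices, with row sums at most $p$ and $q$, where $0<p,q<1$. If each node serves all classes at the same speed and shares its capacity proportionally, then uniqueness holds for all networks precisely when $2p+q\le 1$. Beyond this line there can be exponentially many solutions, deciding uniqueness is coNP-hard, and finding the bottlenecks of even an approximate solution is PPAD-hard. We characterize the corresponding threshold for every continuous, work-conserving sharing rule that treats the classes symmetrically. With two classes, no such rule guarantees uniqueness when $p+q>1$.\\
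\\
\textbf{\footnotesize Keywords: } Multi-class fluid network $\bullet$ traffic equation $\bullet$ overflow $\bullet$ PPAD $\bullet$ metastability
\end{abstract}

\section{Introduction}

The first step in the analysis of a queueing network is usually to compute how much traffic reaches each node. The answer identifies the bottlenecks, and it comes from a fixed point equation. For a single class of jobs with exogenous arrival rates $\alpha$, capacities $\mu$ and routing matrix $P$, three such equations are in use:
\begin{align}
\lambda &= \alpha+\lambda P, \label{eq:jackson}\\
\lambda &= \alpha+\min(\lambda,\mu)P, \label{eq:gm}\\
\lambda &= \alpha+\min(\lambda,\mu)P+(\lambda-\mu)^+Q. \label{eq:single}
\end{align}
Equation \eqref{eq:jackson} is due to Jackson \cite{jackson}. Goodman and Massey \cite{gm} studied \eqref{eq:gm}, which allows overloaded nodes. Fleuren, Jansen, Lefeber and Nazarathy \cite{fjln} introduced \eqref{eq:single}, in which fluid that finds a full buffer is redirected by an overflow matrix $Q$. Under a spectral condition they proved that \eqref{eq:single} has a unique solution, and they computed it from $O(n^2)$ linear systems, where $n$ is the number of nodes. Their condition holds whenever all row sums of $P$ and $Q$ are below $1$. Thus any leakage, however slight, makes the bottlenecks well defined and easy to find.

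The applications that motivate \eqref{eq:single}, such as hospitals and telecommunication systems, typically serve several kinds of customers with different itineraries. It is therefore natural to ask how far the results of \cite{fjln} extend beyond one class. With $C$ classes, the equation becomes
\begin{equation}
\label{eq:multi}
\lambda_{jc}=\alpha_{jc}+\sum_{i=1}^n s^{\mu_i}_c(\lambda_i)\,p^{(c)}_{ij}+\sum_{i=1}^n o^{\mu_i}_c(\lambda_i)\,q^{(c)}_{ij},
\qquad j=1,\dots,n,\quad c=1,\dots,C.
\end{equation}
Here $\lambda_i=(\lambda_{i1},\dots,\lambda_{iC})$ lists the arrival rates at node $i$. A \emph{sharing rule} divides this vector into a served part $s^{\mu_i}(\lambda_i)$ and an overflowing part $o^{\mu_i}(\lambda_i)$. The basic rule is proportional sharing, under which a full buffer turns away the same fraction of every class.

Multiple equilibria are familiar in related models. Gibbens, Hunt and Kelly \cite{ghk} analyzed the bistability that alternative routing causes in loss networks. Antunes, Fricker, Robert and Tibi proved uniqueness of the equilibrium for one family of multi-class loss networks with routing \cite{afrt1} and found several stable points in another \cite{afrt2}. Closest to \eqref{eq:multi} is the work of Khanin, Khmelev, Rybko and Vladimirov \cite{kkrv} on FIFO reentrant lines, which have no overflow routing. They proved that the steady flows are unique when service speeds are equal, and gave a counterexample with unequal speeds. On the computational side, Schuldenzucker, Seuken and Battiston \cite{ssb} showed that a financial analogue of \eqref{eq:gm} becomes PPAD-complete when credit default swaps are added.

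In view of this work, it is no surprise that \eqref{eq:multi} can have more than one solution. Our concern is exactly how much leakage prevents this, and whether a well-chosen sharing rule can help. We are not aware of earlier answers to these questions. Let the routing matrices have row sums at most $p$ and the overflow matrices have row sums at most $q$, with $0<p,q<1$. Our contributions are as follows.
\begin{itemize}
\item[(i)] For every continuous, work-conserving, symmetric sharing rule, we prove that the elementary $\ell_1$ contraction bound cannot be improved. As soon as its constant exceeds $1$, there are networks with exponentially many solutions, and bottleneck analysis is PPAD-hard. This holds even if each class is routed without cycles, so that every spectral radius in the condition of \cite{fjln} is zero for each class.
\item[(ii)] We compute the threshold. When each node serves all classes at the same speed, it is $2p+q=1$ for proportional and max-min fair sharing. The best threshold that any rule as in (i) achieves is $2(1-1/C)p+q=1$. We also give the formulas for unequal speeds.
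\item[(iii)] We show that the line $2p+q=1$ also governs a slotted, bufferless model with discrete jobs. Below the line, every network forgets its initial state at a geometric rate. Above it, some network remembers its initial state for a time that is exponential in the scale of the system.
\end{itemize}

Section~\ref{sec:results} defines the model and states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} gives small examples, and Section~\ref{sec:conc} lists what remains open. The appendix treats networks without overflows.

\subsection*{Notation}

For a vector or array $x$, we write $\|x\|$ for the sum of the absolute values of its entries and $\|x\|_\infty$ for the largest absolute value. Inequalities, products and quotients of vectors are taken entrywise. The unit vectors of $\R^C$ are $e_1,\dots,e_C$, and $\one$ is their sum. Nodes are indexed by $i,j$ and classes by $c,d$. The number of classes $C\ge2$ is fixed throughout. By a solution we always mean a nonnegative solution.

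\section{Model and main results}
\label{sec:results}

\subsection*{Sharing rules and networks}

A sharing rule is a map $s:\R_+^C\to\R_+^C$. It gives the rates served by a node of unit capacity as a function of the arrival rates. Except in Example~3, all rules satisfy the following condition.

\begin{condition}
\label{cond:rule}
The map $s$ is continuous. It is work-conserving, meaning that $s(x)\le x$ and $\|s(x)\|=\min(\|x\|,1)$. It is symmetric, meaning that it commutes with permutations of the classes.
\end{condition}

Every rule has $s(x)=x$ for $\|x\|\le1$. Three standard rules (see \cite{thomson}) are given for $\|x\|>1$ by
\[
\text{proportional: } s_c(x)=\frac{x_c}{\|x\|},\qquad
\text{max-min fair: } s_c(x)=\min(x_c,\nu),\qquad
\text{equal-loss: } s_c(x)=(x_c-\nu)^+,
\]
where $\nu=\nu(x)$ is determined by $\|s(x)\|=1$.

A node has a vector of speeds $\mu\in(0,\infty)^C$, where $\mu_c$ is the rate at which it can serve class $c$ alone. Its served and overflowing rates are
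\[
s^\mu(x)=\mu\, s(x/\mu)\qquad\text{and}\qquad o^\mu(x)=x-s^\mu(x).
\]
We say that the node has \emph{capacity} $h$ if $\mu=h\one$. A network consists of speed vectors $\mu_1,\dots,\mu_n$, exogenous rates $\alpha_{ic}\ge0$, and substochastic matrices $P^{(c)}=(p^{(c)}_{ij})$ and $Q^{(c)}=(q^{(c)}_{ij})$ for each class. When only one class is present, \eqref{eq:multi} reduces to \eqref{eq:single} under every rule.

\begin{definition}
Let $p,q\in[0,1)$ and $r\ge1$. A speed vector $\mu$ is admissible if $\mu_d\le r\mu_c$ for all $c,d$. The family $\N(p,q,r)$ consists of the networks, of any size, in which all speed vectors are admissible, every $P^{(c)}$ has row sums at most $p$, and every $Q^{(c)}$ has row sums at most $q$.
\end{definition}

Write $\Phi(\lambda)$ for the right-hand side of \eqref{eq:multi}. Since $\|\Phi(\lambda)\|\le\|\alpha\|+\max(p,q)\|\lambda\|$, the map $\Phi$ preserves the set
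\begin{equation}
\label{eq:domain}
\{\lambda\ge0:\|\lambda\|\le D\},\qquad D=\frac{\|\alpha\|}{1-\max(p,q)}.
\end{equation}
By Brouwer's theorem, a solution always exists. We call $\lambda\ge0$ an \emph{$\eps$-solution} if $\|\lambda-\Phi(\lambda)\|_\infty\le\eps$. The \emph{load} of node $i$ is $\|\lambda_i/\mu_i\|$, and the \emph{bottleneck set} $U(\lambda)$ consists of the nodes with load at least $1$.

\subsection*{The threshold}

The most that a node can pass on is described by the vector
\[
F^\mu(x)=\big(p\,s^\mu(x),\ q\,o^\mu(x)\big)\in\R_+^{2C}.
\]
We define the \emph{gain} of the rule by
\begin{equation}
\label{eq:gain}
g=\sup\left\{\frac{\|F^\mu(y)-F^\mu(x)\|}{\|y-x\|}\ :\ \mu\text{ admissible},\ x,y\in\R^C_+,\ x\ne y\right\}\in[0,\infty].
\end{equation}
With one class the gain would be $\max(p,q)<1$. With two classes it is larger. Suppose that a node is exactly saturated by class $2$, and add a small amount of class $1$ under proportional sharing. The node then serves more of class $1$, serves less of class $2$, and overflows more of class $2$. One perturbation has become three, of total weight about $2p+q$.

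The gain is a worst case for a single node, so one might expect that a network cannot sustain it around a feedback loop. Our main result, part (iii) of the next theorem, says that it can. Parts (i) and (ii) are routine and show that (iii) is sharp. The rule and the numbers $p,q,r$ are fixed and are not part of the input.

\begin{theorem}
\label{th:main}
Let $s$ satisfy Condition~\ref{cond:rule}, and let $p,q\in[0,1)$ and $r\ge1$.
\begin{itemize}
\item[(i)] If $g<1$, then every network in $\N(p,q,r)$ has a unique solution $\lambda^*$, and $\|\Phi^k(0)-\lambda^*\|\le g^kD$ for all $k$.
\item[(ii)] If $g\le1$, then for every network in $\N(p,q,r)$ an $\eps$-solution can be found with a number of evaluations of $\Phi$ that is polynomial in $\|\alpha\|/\eps$.
\item[(iii)] If $g>1$ and $p,q>0$, then there is an $\eps>0$ such that the following hold in $\N(p,q,r)$.
\begin{itemize}
\item[(a)] It is PPAD-hard to find a set of nodes that is the bottleneck set of some $\eps$-solution.
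\item[(b)] It is NP-hard to decide whether there is more than one solution, and also whether a given node is a bottleneck in some solution.
\item[(c)] For infinitely many $n$, some network with $n$ nodes has $2^{\Omega(n)}$ solutions with distinct bottleneck sets.
\end{itemize}
These statements remain true for networks whose parameters lie in a fixed finite set of rationals and in which, for each class $c$, the directed graph of $P^{(c)}+Q^{(c)}$ is acyclic, with bounded degrees and bounded path lengths.
\end{itemize}
\end{theorem}

For the three standard rules, $\Phi$ is Lipschitz and computable in polynomial time. Finding an $\eps$-solution is then an approximate Brouwer problem and lies in PPAD \cite{ey,papa}, so in case (iii) it is PPAD-complete.

To evaluate the gain, call a rule \emph{monotone} if $x\le y$ implies $x-s(x)\le y-s(y)$, and set
\[
\kappa=\sup\left\{\frac{s_1(x+\delta e_1)-s_1(x)}{\delta}\ :\ \|x\|\ge1,\ \delta>0\right\}.
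\]
This number measures how effectively one class can displace the others at a saturated node.

\begin{theorem}
\label{th:gain}
Let $w=(r+1)p+(r-1)q$. Every rule satisfying Condition~\ref{cond:rule} has
\[
g\ \ge\ q+\Big(1-\frac1C\Big)w,
\]
and equality holds for the equal-loss rule. If the rule is monotone, then $g=q+\kappa w$. In particular, $g=q+w$ for the proportional and max-min fair rules.
\end{theorem}

Thus no symmetric rule restores the single-class theorem. For two classes and equal speeds, every such rule fails when $p+q>1$, and the equal-loss rule succeeds when $p+q<1$. For proportional sharing we can also settle the boundary cases.

\begin{corollary}
\label{cor:prop}
Let $p,q\in[0,1)$. Under proportional sharing, every network in $\N(p,q,1)$ has a unique solution if and only if $q=0$ or $2p+q\le1$.
\end{corollary}

The region of uniqueness is discontinuous at $q=0$. Without overflow routing, every $p<1$ is allowed. If any positive fraction of the overflow may be redirected, then $p=1/2$ is already too large.

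\subsection*{Networks with discrete jobs}

A network in $\N(p,q,1)$ with capacities $h_i$ and an integer scale $M$ define a Markov chain $Z(t)$, where $Z_{ic}(t)$ counts the jobs of class $c$ that arrive at node $i$ in slot $t$. Node $i$ serves a uniformly random subset of $\min(\|Z_i(t)\|,\lfloor Mh_i\rfloor)$ of its jobs, and the others overflow. Each job then moves or leaves according to its row of $P^{(c)}$ or $Q^{(c)}$. The jobs that move, together with Poisson numbers of new jobs with means $M\alpha_{ic}$, form $Z(t+1)$. All random choices are independent. Let $d_t(z,z')$ be the total variation distance between the laws of $Z(t)$ started from $z$ and from $z'$.

\begin{theorem}
\label{th:jobs}
Let $p,q\in[0,1)$. If $2p+q<1$, then $d_t(z,z')\le(2p+q)^t\|z-z'\|$ for every network in $\N(p,q,1)$ and every $M$. If $2p+q>1$ and $q>0$, then there are a constant $b>0$ and a network in $\N(p,q,1)$, with solutions $\lambda^0$ and $\lambda^1$ under proportional sharing, such that for all large $M$,
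\[
d_t\big(\lfloor M\lambda^0\rfloor,\lfloor M\lambda^1\rfloor\big)\ge1-e^{-bM}\qquad\text{for all } t\le e^{bM}.
\]
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We first prove the easy parts of Theorem~\ref{th:main} and compute the gain. We then construct the networks needed for Theorem~\ref{th:main}(iii), and finally derive Corollary~\ref{cor:prop} and Theorem~\ref{th:jobs}.

\begin{proof}[Proof of Theorem~\ref{th:main}(i) and (ii)]
The bounds on the row sums give
\begin{equation}
\label{eq:lip}
\|\Phi(\lambda)-\Phi(\lambda')\|\le\sum_{i=1}^n\|F^{\mu_i}(\lambda_i)-F^{\mu_i}(\lambda'_i)\|\le g\|\lambda-\lambda'\|.
\end{equation}
Part (i) follows from Banach's theorem and \eqref{eq:domain}. For (ii) we may assume $\eps<D$, since otherwise $0$ is an $\eps$-solution. Put $\zeta=\eps/(2D)$. The map $T=(1-\zeta)\Phi$ preserves the set \eqref{eq:domain}, contracts by the factor $1-\zeta$, and differs from $\Phi$ on this set by at most $\eps/2$. For $k\ge\zeta^{-1}\log\zeta^{-1}$ we have $\|T^{k+1}(0)-T^k(0)\|\le(1-\zeta)^kD\le\eps/2$, so $T^k(0)$ is an $\eps$-solution.
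\end{proof}

A \emph{step} in class $c$ is a pair $x,\ x+\delta e_c$ with $x\ge0$ and $\delta>0$. Any two vectors $x,y\ge0$ are joined by steps, traversed in either direction, of total length $\|y-x\|$. By the triangle inequality, the supremum in \eqref{eq:gain} may therefore be restricted to steps.

One step has the same effect under all rules. Let $\delta=1/(C-1)$ and $x=\delta(\one-e_c)$. Then $s(x)=x$ because $\|x\|=1$, and $s(x+\delta e_c)=\one/C$ by symmetry. Hence
\begin{equation}
\label{eq:universal}
s_c(x+\delta e_c)-s_c(x)=\Big(1-\frac1C\Big)\delta,\qquad
s_d(x+\delta e_c)-s_d(x)=-\frac\delta C\quad\text{for } d\ne c.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
Consider a step from $\mu u$ to $\mu(u+\delta e_c)$, which has length $\mu_c\delta$. Suppose that $\|u\|\ge1$, that $s_d(u+\delta e_c)\le s_d(u)$ for $d\ne c$, and that $s_c(u+\delta e_c)-s_c(u)=\theta\delta$ with $\theta\le1$. As $\|s\|=1$ at both ends, the coordinates $s_d$ with $d\ne c$ fall by $\theta\delta\ge0$ in total. So the served rates of these classes fall by a total of $\theta'\mu_c\delta$, where $\theta'\le r\theta$, and their overflow rates rise by the same amount. The overflow rate of class $c$ rises by $(1-\theta)\mu_c\delta$. The ratio in \eqref{eq:gain} is thus
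\begin{equation}
\label{eq:ratio}
p(\theta+\theta')+q(1-\theta+\theta')\le q+\theta w,
\end{equation}
with equality if $\mu_d=r\mu_c$ for all $d\ne c$.

The step in \eqref{eq:universal} satisfies these suppositions with $\theta=1-1/C$. This proves the lower bound on $g$ and shows that $\kappa\ge1-1/C\ge1/2$.

For a monotone rule, every step with $\|u\|\ge1$ satisfies the suppositions. A step with $\|u\|+\delta\le1$ has ratio $p\le w/2\le\kappa w$. Any other step splits into one step of each kind. Therefore $g=q+\kappa w$.

The three standard rules are monotone. Indeed, for $\|x\|>1$ their overflows are $x_c(1-1/\|x\|)$, $(x_c-\nu)^+$ and $\min(x_c,\nu)$, where $\nu$ is nonincreasing in $x$ in the second case and nondecreasing in the third. For the first two rules, the steps from $e_2$ to $e_2+\delta e_1$ with $\delta\downarrow0$ show that $\kappa=1$. For the equal-loss rule, set $\nu=0$ when $\|x\|=1$. Suppose that a step of length $\delta$ in class $1$, starting from $\|x\|\ge1$, raises $\nu$ by $\zeta$ and raises $s_1$ by $\Delta>0$. Then $\Delta\le\delta-\zeta$. Each other class loses at most $\zeta$, so also $\Delta\le(C-1)\zeta$. Together these give $\Delta\le(1-1/C)\delta$, and hence $\kappa=1-1/C$.
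\end{proof}

We turn to Theorem~\ref{th:main}(iii), and assume until the end of its proof that $g>1$ and $p,q>0$. Decreasing $p$ and $q$ slightly shrinks $\N(p,q,r)$ and keeps some ratio in \eqref{eq:gain} above $1$. We may thus take $p$ and $q$ rational.

The plan is to amplify a perturbation through many layers of nodes. The obstacle is that a perturbation leaves a node on top of a background flow, which may be much larger than the perturbation and must be absorbed by the next node. The first lemma shows that any background can be absorbed at almost no cost, provided that the next node is large enough. After the last layer, one overflow removes the accumulated background. This costs a factor $q$, but the cost is paid only once, which is why every $q>0$ suffices.

\begin{lemma}
\label{lem:background}
Let $\ell$ be a norm or a linear functional on $\R^{2C}$. Suppose that some step in class $c$ satisfies
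\[
\ell\big(F^\mu(x+\delta e_c)-F^\mu(x)\big)>\gamma\delta .
\]
Then for all $0\le f<f'$ there are $\tau>0$ and $\beta\in\R^C_+$ such that
\[
\ell\big(F^{\tau\mu}(\beta+f'e_c)-F^{\tau\mu}(\beta+fe_c)\big)>\gamma(f'-f).
\]
\end{lemma}

\begin{proof}
By continuity we may shorten the step slightly at its lower end, and so assume that $x_c>0$. Choose an integer $k$ so large that $\tau=k(f'-f)/\delta$ satisfies $\tau x_c\ge f$. Cut the step into $k$ equal pieces. Since $\ell$ is subadditive, one piece, starting at $x'\ge x$ say, satisfies
\[
\ell\big(F^\mu(x'+(\delta/k)e_c)-F^\mu(x')\big)>\gamma\delta/k .
\]
Put $\beta=\tau x'-fe_c\ge0$. Then $\beta+fe_c=\tau x'$ and $\beta+f'e_c=\tau(x'+(\delta/k)e_c)$. Now multiply the last inequality by $\tau$ and use $F^{\tau\mu}(\tau y)=\tau F^\mu(y)$.
\end{proof}

We call the $2C$ coordinates of $F^{\mu_i}(\lambda_i)$ the \emph{streams} leaving node $i$. Each class has a service stream and an overflow stream. To \emph{forward} such a stream to node $j$ means to set $p^{(c)}_{ij}=p$ or $q^{(c)}_{ij}=q$, respectively. Matrix entries and exogenous rates that are not mentioned are zero.

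We compare two scenarios. If a stream has rate $f_0$ in the first and $f_1$ in the second, its \emph{swing} is $f_1-f_0$. For a stream of class $c$, or a sum of such streams, with swing $\sigma\ne0$, Lemma~\ref{lem:background} supplies two kinds of node to receive it. Each has speeds $\tau\mu$ and exogenous rates $\beta$.

\begin{itemize}
\item \emph{An amplifying node.} Fix $\gamma$ with $1<\gamma<g$. Some step has ratio greater than $\gamma$ for some admissible $\mu$. By symmetry there is such a step in class $c$. Apply the lemma with $\ell=\|\cdot\|$. The absolute swings of the streams leaving the resulting node add up to more than $\gamma|\sigma|$.

\item \emph{A converting node.} Fix a class $d\ne c$. Apply the lemma to the step in \eqref{eq:universal}, with $\mu=\one$, with $\ell(u,v)=-u_d/p$ for $u,v\in\R^C$, and with $1/(2C)$ in place of $\gamma$. At the resulting node, the served rates of class $d$ in the two scenarios differ by more than $|\sigma|/(2C)$. The arrival rate of class $d$ is the same in both, so its overflow rate changes by the opposite amount. The two streams of class $d$ therefore have swings of opposite signs, each of absolute value at least $\eta|\sigma|$, where $\eta=\min(p,q)/(2C)$.
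\end{itemize}

From these nodes we assemble a \emph{switch}. This is a network without directed cycles, whose entrance node $A$ receives an input of class $1$ at a variable rate $z\ge0$. Its last two nodes are $B$ and $B'$. It has two \emph{outputs}, each of which carries a fraction $p/2$ of the fluid of class $1$ served at $B'$. As there are no cycles, $z$ determines all rates in the switch. The switch is \emph{off} if $B$ has load less than $1$ and the outputs have rate $0$. It is \emph{on} if $B$ and $B'$ have loads greater than $1$ and each output has rate $5$.

\begin{lemma}
\label{lem:switch}
For each $a\in\{1,3\}$ there is a positive switch with threshold $a$, which is off for $z\le a$ and on for $z\ge a+1$. There is also a negative switch with threshold $a$, which is on for $z\le a$ and off for $z\ge a+1$. These four switches have rational parameters that respect the bounds defining $\N(p,q,r)$. The loads of $B$ and $B'$ are constant on each of the two ranges of $z$, and no class has a path from $A$ to $B'$.
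\end{lemma}

\begin{proof}
\emph{Entrance.} Give $A$ capacity $a$, and forward its overflow stream of class $1$ to a node $A'$ of capacity $q$. Only class $1$ is present at these two nodes, so the service stream of $A'$ has rate
\[
pq\min\big((z-a)^+,1\big).
\]
This is $0$ for all $z\le a$ and $pq$ for all $z\ge a+1$. These are the two scenarios. The rest of the switch depends on $z$ only through this stream.

\emph{Amplification.} Forward the stream to an amplifying node, which forms layer $1$. Given layer $k$, forward each stream that leaves it with nonzero swing to a new amplifying node of its own. These nodes form layer $k+1$. Stop at a layer $L$ with
\[
\frac{\eta^2\gamma^L pq}{2C}>1+\frac{10}{pq}.
\]
The absolute swings leaving layer $L$ add up to at least $\gamma^Lpq$. Group these streams by their class and by the sign of their swing. The sum of one of the $2C$ groups has absolute swing at least $\gamma^Lpq/(2C)$.

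\emph{Conversion.} Forward this group to a converting node. If its class is not $1$, convert it to class $1$. If its class is $1$, convert it to class $2$ and then, with a second converting node, back to class $1$. From each converting node we forward only one stream, of the new class. At the last one we choose the stream with positive swing for a positive switch, and the stream with negative swing for a negative switch. The two rates $f_-<f_+$ of this stream satisfy
\begin{equation}
\label{eq:gap}
f_+-f_->1+\frac{10}{pq}.
\end{equation}
Both rates depend continuously on the speeds and exogenous rates of the amplifying and converting nodes. Rational vectors are dense among the admissible speed vectors. We may therefore make all these parameters rational while preserving \eqref{eq:gap}.

\emph{Exit.} Let $h$ be the integer with $f_-<h\le f_-+1$. Forward the stream to a node $B$ of capacity $h$, and forward the overflow stream of class $1$ from $B$ to a node $B'$ of capacity $10/p$. At rate $f_-$, node $B$ has load less than $1$ and $B'$ receives nothing. At rate $f_+$, node $B'$ receives $q(f_+-h)>10/p$ by \eqref{eq:gap}, and each output has rate $(p/2)(10/p)=5$.

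Finally, every path from $A$ to $B'$ passes through a converting node. The links entering that node and the link leaving it belong to different classes.
\end{proof}

Fix these four switches. A \emph{circuit network} is a disjoint union of copies of them, in which every entrance node receives one or two outputs and every output is used at most once. Such a network lies in $\N(p,q,r)$. Its degrees are bounded and its parameters lie in a fixed finite set of rationals. Every directed cycle, and every sufficiently long path, crosses a whole switch from $A$ to $B'$, and no single class can do so. Circuit networks thus satisfy all the restrictions in Theorem~\ref{th:main}(iii).

Given $\lambda\ge0$, the output rate of a switch is $y=(p/2)\,s_1^{\mu_{B'}}(\lambda_{B'})\in[0,5]$. Its input rate $z\in[0,10]$ is the sum of the output rates that it receives. We give the switch the \emph{value} $0$ if $B\notin U(\lambda)$, the value $1$ if $B,B'\in U(\lambda)$, and the value $\bot$ otherwise. The values depend only on the bottleneck set.

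\begin{lemma}
\label{lem:robust}
There is an $\eps>0$ such that the following hold for every switch, in every $\eps$-solution of every circuit network.
\begin{itemize}
\item[(i)] If the value is $0$, then $y\le1/2$. If the value is $1$, then $y\ge4$.
\item[(ii)] A positive switch with threshold $a$ has value $0$ if $z\le a$ and value $1$ if $z\ge a+1$. For a negative switch these two values are exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
If the value is $0$, then $B$ has no overflow, so $\lambda_{B'1}\le\eps$ and $y\le\eps$. If the value is $1$, then $B'$ serves a total rate of $10/p$. Each class other than $1$ arrives there at rate at most $\eps$, so $y\ge5-C\eps$. This proves (i) for $\eps\le1/C$.

For (ii), let $\Lambda(z)$ be the array of exact arrival rates in the switch under input $z$. Order the nodes of the switch so that all links point forward. The maps $F^\mu$ are uniformly continuous on bounded sets. By induction along the order, the restriction of any $\eps$-solution to the switch lies within $\omega(\eps)$ of $\Lambda(z)$, where $\omega(\eps)\to0$ as $\eps\to0$. One function $\omega$ serves for all $z\in[0,10]$ and all four switches. By Lemma~\ref{lem:switch}, the loads of $B$ and $B'$ under $\Lambda(z)$ are constant on each of the two ranges of $z$, and the inequalities that define on and off are strict. They therefore persist for small $\eps$.
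\end{proof}

We use the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{pure}. An instance consists of variables and gates, where each variable is an output of exactly one gate and cycles are allowed. The task is to give the variables values in $\{0,1,\bot\}$ that satisfy all gates.
\begin{itemize}
\item \textsc{Copy} has one input and one output. If the input is in $\{0,1\}$, the output must equal it.
\item \textsc{Nor} has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
\item \textsc{Purify} has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{itemize}
This problem is PPAD-complete, even if each variable is an input of exactly one gate \cite[Corollary~2.3]{pure}.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
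(a) Given such an instance, take one switch for each variable. It receives one output from the switch of each input of the gate that defines the variable. For the output of \textsc{Copy} use a positive switch with threshold $1$. For the output of \textsc{Nor} use a negative switch with threshold $1$. For the two outputs of \textsc{Purify} use positive switches with thresholds $1$ and $3$. No switch has to supply more than two outputs, so this is a circuit network, and its size is linear in that of the instance.

Take $\eps$ from Lemma~\ref{lem:robust}. We check that the values of the switches in any $\eps$-solution satisfy all gates. If all inputs of a gate have value $0$, then its switches receive $z\le1$. If some input has value $1$, then they receive $z\ge4$. In both cases Lemma~\ref{lem:robust}(ii) gives the required values. It remains to check that \textsc{Purify} always has an output in $\{0,1\}$. Its two switches receive the same rate $z$. If $z\ge2$, the first has value $1$, and if $z\le3$, the second has value $0$. Hence the bottleneck set of any $\eps$-solution solves the instance.

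(b) Exact solutions of a circuit network correspond bijectively to choices of output rates such that each switch produces its output rate from its input rate. Let $\Psi$ be a formula in conjunctive normal form. By adding a new variable as a unit clause, we may assume that the all-false assignment does not satisfy $\Psi$.

Represent false by the rate $0$ and true by the rate $5$. A positive switch with threshold $1$ acts as a copy or as \textsc{Or}, depending on whether it has one or two inputs. A negative one acts as \textsc{Not} or \textsc{Nor}. We obtain \textsc{And} as the \textsc{Nor} of two negations, and arbitrary fan-out from trees of copies. These gates are correct on the rates $0$ and $5$. Moreover, \textsc{And} has output rate $0$ whenever one input rate is $0$, whatever the other is.

For each variable $j$, introduce an \textsc{And} gate with output rate $y_j$. Send its two outputs to a positive switch with threshold $3$, which represents the literal $j$, and to a negative switch with threshold $1$, which represents its negation. The first has output rate $0$ if $y_j\le3$, and the second has output rate $0$ if $y_j\ge2$. So at least one of them has output rate $0$. Evaluate $\Psi$ from the literals by copies, \textsc{Or} gates and \textsc{And} gates, and call the resulting rate $y_\Psi$. Close the loop by giving the gate of variable $j$ the literal $j$ and $y_\Psi$ as its inputs, through copies. The rates $y_j$ determine all other rates.

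The all-false assignment gives a solution with $y_\Psi=0$. A satisfying assignment gives another solution, in which the switch that produces $y_\Psi$ is on. Now suppose that $\Psi$ is unsatisfiable, and consider any solution. Choose a truth assignment under which every false literal has output rate $0$. Some clause is false under it, so this clause has output rate $0$, and hence $y_\Psi=0$. Then $y_j=0$ for all $j$, and the solution is the all-false one. Thus $\Psi$ is satisfiable if and only if there is more than one solution, and if and only if node $B'$ of the switch that produces $y_\Psi$ is a bottleneck in some solution.

(c) Feed one output of a positive switch with threshold $1$ to its own entrance. This network has a solution in which the switch is off and a solution in which it is on. A union of $k$ disjoint copies has $O(k)$ nodes and $2^k$ solutions with distinct bottleneck sets.
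\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prop}]
Here $g=2p+q$. If $g>1$ and $q>0$, then also $p>0$, and Theorem~\ref{th:main}(iii) gives networks with several solutions. Theorem~\ref{th:main}(i) covers $g<1$, and Lemma~\ref{lem:nooverflow} covers $q=0$.

Let $2p+q=1$, so that $p>0$. In the notation of the proof of Theorem~\ref{th:gain}, a step with $\|u\|+\delta\le1$ has ratio $p<1$. A step with $\|u\|\ge1$ has
\[
\theta=\frac{\|u\|-u_c}{\|u\|(\|u\|+\delta)}<1,
\]
so by \eqref{eq:ratio} its ratio is $q+2\theta p<1$. Any two vectors are joined by finitely many steps of these two kinds. The second inequality in \eqref{eq:lip} is therefore strict whenever $\lambda\ne\lambda'$, which rules out two distinct solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jobs}]
For the first statement we use the path coupling method of Bubley and Dyer \cite{bd}. Let $z'$ be $z$ with one extra job. Put the jobs at each node of $z'$ in uniformly random order, use the induced order for $z$, and serve from the front. Use the same new jobs in both chains, and the same move for every job that is served in both or overflows in both. The extra job either overflows, or is served without displacing a job, or is served and makes exactly one other job overflow. The expected $\ell_1$ distance after one slot is then at most $q$, $p$ or $2p+q$, respectively. By the triangle inequality, each slot contracts the $\ell_1$ Wasserstein distance by the factor $2p+q$. On integer arrays this distance bounds the total variation distance.

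For the second statement, take the single looped switch from part (c) above, built for proportional sharing with $r=1$. Let it have $n$ nodes, and let $\lambda^0$ and $\lambda^1$ be its off and on solutions. Put $\rho=\|\lambda^0-\lambda^1\|$ and $k=n+2$, and let $\lambda^*$ be either solution.

We claim that $\Phi^k(\lambda)=\lambda^*$ for all $\lambda\ge0$ near $\lambda^*$. In the iterates $\Phi^t(\lambda)$ with $t\ge1$, only class $1$ is present at $A$ and $A'$. Under $\lambda^*$, the rate at $A$ is $0$ or $5$. By continuity, for $\lambda$ near $\lambda^*$ and $1\le t\le k$, this rate stays below $1$ or above $2$, respectively. So for $2\le t\le k$, the stream forwarded from $A'$ has exactly the rate that it has under $\lambda^*$. Deleting this link leaves an acyclic graph. By induction, a node whose longest incoming path in that graph has $j$ links has its rates from $\lambda^*$ for $j+3\le t\le k$. Since $j\le n-1$, the claim follows.

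Choose a closed ball $V$ around $\lambda^*$ in the nonnegative orthant on which the claim holds and the iterates $\Phi^0,\dots,\Phi^k$ stay within $\rho/4$ of $\lambda^*$. Since $\Phi$ is Lipschitz, there is a $\zeta>0$ with the following property. Any nonnegative sequence with $x_0\in V$ and $\|x_{t+1}-\Phi(x_t)\|\le\zeta$ stays within $\rho/3$ of $\lambda^*$ for $k$ steps and has $x_k\in V$. Repeating the argument, it stays within $\rho/3$ of $\lambda^*$ for as long as the errors are at most $\zeta$.

Condition on a state with $\|Z(t)/M-\lambda^*\|\le\rho/3$, which has $O(M)$ jobs. The number of jobs of class $c$ served at node $i$ is hypergeometric, with mean within $1$ of $Ms^{\mu_i}_c(Z_i(t)/M)$. Given these numbers, the number of jobs moving along each link is binomial. Hoeffding's inequalities for sampling with and without replacement \cite{hoeffding} and the Chernoff bound for Poisson variables give a constant $b>0$ such that, for all large $M$ and uniformly over these states,
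\[
\Pr\big(\|Z(t+1)/M-\Phi(Z(t)/M)\|>\zeta\ \big|\ Z(t)\big)\le e^{-3bM}.
\]
We take the same $b$ for both solutions. For large $M$ we have $\lfloor M\lambda^*\rfloor/M\in V$. Started there, the scaled chain stays within $\rho/3$ of $\lambda^*$ up to time $e^{bM}$ with probability at least $1-e^{-2bM}$. The two balls of radius $\rho/3$ are disjoint, so the total variation distance is at least $1-2e^{-2bM}\ge1-e^{-bM}$.
\end{proof}

\section{Example Networks}
\label{sec:examples}

The switches are large because they have to work arbitrarily close to the threshold. Further from it, a few nodes suffice. Example~1 has the classical form of bistability, and Example~2 defeats all symmetric rules at once. Example~3 shows why symmetry appears in Condition~\ref{cond:rule}.

\subsection*{Example 1: Congestion that sustains itself}

Take two classes and two nodes of capacity $10$, with proportional sharing. Class $i$ arrives at node $i$ at rate $9$, and $3/4$ of its overflow there goes to the other node. Of the fluid of class $i$ served at the other node, $3/4$ returns to that node for more service. All remaining fluid leaves. If each node receives the visiting class at rate $v$, then \eqref{eq:multi} reads
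\[
v=\tfrac34\,\theta v+\tfrac34\cdot9\,(1-\theta),\qquad \theta=\min\Big(1,\frac{10}{9+v}\Big).
\]
The values $v=0$, $v=9/4$ and $v=3$ all solve this equation. In the first solution there is no bottleneck, and in the other two both nodes overflow. As in \cite{ghk}, the cause is that redirected traffic consumes more capacity than direct traffic.

\subsection*{Example 2: One network for all rules}

Take two classes and four nodes of capacity $12$. Class $1$ has exogenous rates $(0,8,0,8)$ and matrices
\[
P^{(1)}=\frac13\begin{bmatrix}1&0&0&0\\0&0&1&0\\0&0&1&0\\1&0&0&0\end{bmatrix},
\qquad
Q^{(1)}=\frac56\begin{bmatrix}1&0&0&0\\1&0&0&0\\0&0&1&0\\0&0&1&0\end{bmatrix}.
\]
The data of class $2$ are obtained by exchanging node $1$ with node $2$ and node $3$ with node $4$. Here $p+q=7/6$. Consider
\[
\lambda_1=\lambda_2=(8,8),\qquad\lambda_3=(3,8),\qquad\lambda_4=(8,3).
\]
Under every rule satisfying Condition~\ref{cond:rule}, nodes $1$ and $2$ serve $(6,6)$ and overflow $(2,2)$, while nodes $3$ and $4$ serve everything. The equations for class $1$ at nodes $1$ and $3$ are
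\[
8=\tfrac13(6+8)+\tfrac56(2+2)\qquad\text{and}\qquad3=\tfrac13(6+3).
\]
The remaining equations are trivial or follow by symmetry. So $\lambda$ is a solution with bottleneck set $\{1,2\}$. Exchanging node $1$ with node $3$ and node $2$ with node $4$ leaves the network unchanged and gives a second solution, with bottleneck set $\{3,4\}$. Both remain solutions if each node uses a different rule.

\subsection*{Example 3: When Condition~\ref{cond:rule} fails}

Let all nodes use the same priority order, so that $s_c(x)=\min\big(x_c,(1-\sum_{d<c}x_d)^+\big)$. This rule is continuous and work-conserving, but not symmetric. The step from $e_2$ to $e_1+e_2$ shows that its gain is at least $2p+q$. Nevertheless, the solution is unique for all $p,q<1$. The equation of class $c$ does not involve later classes. Once the earlier classes are known, it has the form \eqref{eq:single} with the leftover capacities, and its right-hand side is an $\ell_1$ contraction with factor $\max(p,q)$. Symmetry therefore cannot be dropped from Theorem~\ref{th:main}(iii).

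\section{Concluding remarks}
\label{sec:conc}

For one class, any leakage makes the overflow traffic equation uniquely and efficiently solvable. For several classes that are treated symmetrically, the leakage must be large enough to offset the gain of a single node. Beyond that point the obstruction is not a matter of finding a better condition or algorithm. No criterion that can be checked in polynomial time characterizes uniqueness unless $\mathrm{P}=\mathrm{NP}$, and no algorithm finds the bottlenecks in polynomial time unless all of PPAD can be solved in polynomial time.

Several questions remain. We have settled uniqueness on the boundary $g=1$, and for $q=0$ with $g>1$, only for proportional sharing with equal speeds. The size of the switches and the constant $\eps$ depend on the rule and on $p,q,r$, and we have not tried to optimize them. It would be useful to know how quickly the smallest network with two solutions grows as $g$ decreases to $1$. Finally, Theorem~\ref{th:jobs} concerns a slotted model without waiting room. We do not know whether continuous-time networks with large finite FIFO buffers change their behavior along the same line.

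\appendix
\section{An auxiliary result for networks without overflows}

The following lemma is a version, for our routing model, of the uniqueness theorem of \cite{kkrv}. We claim no novelty for it and include a short proof to complete Corollary~\ref{cor:prop}.

\begin{lemma}
\label{lem:nooverflow}
Under proportional sharing, every network in $\N(p,0,1)$ with $p<1$ has a unique solution.
\end{lemma}

\begin{proof}
For nonnegative arrays, let $H(x,y)=\sum_k(\sqrt{x_k}-\sqrt{y_k})^2$. At a node of capacity $h$, the vector $\sqrt{s^\mu(x)}$ is the Euclidean projection of $\sqrt x$ onto the ball of radius $\sqrt h$ around the origin. Projections onto closed convex sets do not increase distances, so $H(s^\mu(x),s^\mu(y))\le H(x,y)$.

The function $(u,v)\mapsto u+v-2\sqrt{uv}$ is convex and positively homogeneous on $\R_+^2$, hence subadditive, and it vanishes when $u=v$. Applying this to each coordinate of \eqref{eq:multi} and summing gives
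\[
H\big(\Phi(\lambda),\Phi(\lambda')\big)\le p\sum_{i=1}^nH\big(s^{\mu_i}(\lambda_i),s^{\mu_i}(\lambda'_i)\big)\le p\,H(\lambda,\lambda').
\]
Any two solutions therefore coincide.
\end{proof}

\end{document}
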